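# A Short Convergence Proof for an Intermixed Method for Split Monotone Variational Inclusions and Variational Inequalities in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Sriprad and Srisawat for two intermixed sequences. Each sequence seeks a common solution, assumed to exist, of a split monotone variational inclusion and finitely many variational inequalities, with maximal monotone and inverse strongly monotone operators. The proof uses one inequality and one weakly convergent subsequence. It needs no preliminary bound on the iterates, no asymptotic regularity, and no lemma on real sequences. We assume that the step sizes lie in the usual ranges, that they and the averaging weights stay away from zero, and that the viscosity parameters tend to zero with divergent sum. These are all hypotheses of the original theorem. That theorem also requires summable step sizes, which contradicts their lower bound. We do not use summability, and we show that the conclusion can fail if it is kept in place of the lower bound.

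## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces and $C\subseteq H_1$ is nonempty, closed and convex. The operator $T:H_1\to H_2$ is bounded and linear, and $L=\|T\|^2$ is the spectral radius of $T^*T$. We write $F(S)$ for the fixed point set of a mapping $S$ and $P_C$ for the metric projection onto $C$. The variational inequality for $B:H_1\to H_1$ has the solution set

$$VI(C,B)=\{q\in C:\ \langle Bq,c-q\rangle\ge 0\ \text{ for all } c\in C\}.$$

For $\alpha>0$, a mapping $A$ is *$\alpha$-inverse strongly monotone* ($\alpha$-ism) if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. The resolvents of a maximal monotone operator $M$ are $J^M_\lambda=(I+\lambda M)^{-1}$, $\lambda>0$.

For $j=1,2$, let $M_j:H_j\to2^{H_j}$ be maximal monotone and let $A_j:H_j\to H_j$ be $\alpha_j$-ism. Moudafi's split monotone variational inclusion problem [1] asks for a point of

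$$\Omega=\{q\in H_1:\ 0\in A_1q+M_1q,\quad 0\in A_2Tq+M_2Tq\}.\tag{1}$$

He obtained a weakly convergent method for solvable problems by iterating a mapping of the form

$$G=J^{M_1}_{\lambda_1}(I-\lambda_1A_1)\Big(I-\gamma T^*\big(I-J^{M_2}_{\lambda_2}(I-\lambda_2A_2)\big)T\Big).\tag{2}$$

Yao, Kang and Li [2] introduced intermixed iterations, in which each of two sequences supplies the viscosity term of the other. Sriprad and Srisawat [3] combined the two methods. They take two sets of data, labelled $x$ and $y$, which determine mappings $G^x,G^y$ of the form (2) and convex combinations $B^x,B^y$ of finitely many ism mappings.

*Algorithm 1* ([3]). Given contractions $f,g$ of $H_1$ and points $x_1,y_1\in H_1$, put

$$\begin{cases}x_{n+1}=\delta_nx_n+\sigma_nP_C(I-\mu_n^xB^x)x_n+\eta_n\big(\alpha_nf(y_n)+(1-\alpha_n)G^xx_n\big),\\[2pt] y_{n+1}=\delta_ny_n+\sigma_nP_C(I-\mu_n^yB^y)y_n+\eta_n\big(\alpha_ng(x_n)+(1-\alpha_n)G^yy_n\big).\end{cases}\tag{3}$$

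Their main result [3, Theorem 2] asserts, under five conditions on the parameters, that each sequence converges strongly to a common solution of its own inclusion and inequalities, provided such solutions exist. The proof bounds the iterates, shows that successive differences vanish, deduces that several residuals vanish, applies Opial's property, and ends with a recursive estimate. Xu's lemma on real sequences [4] is used twice.

Condition (1) of that theorem requires both $\sum_n\mu_n^x<\infty$ and $\mu_n^x>a>0$, and likewise for $\mu_n^y$. No sequence has both properties, so a meaningful proof must do without one of them. We keep the lower bound.

We know of no other published proof of this theorem. The closest general results are the Halpern and viscosity theorems for sequences of mappings of Aoyama and Kohsaka [5] and Aoyama and Toyoda [6]. Aoyama [7] uses results of this kind to simplify a related convergence proof. They need no bounded variation of the parameters, and for $\alpha_n>0$ they offer another route to the convergence of (3) in a product space. The work is then done inside the general theorem. In [6], which covers a class of Banach spaces, one bounds the iterates, runs a limit argument along indices supplied by Maingé's lemma [8], repeats it for the whole sequence, applies Xu's lemma, and finally passes from a constant anchor to a contraction.

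*Question.* Can the convergence of (3) be proved directly, without these stages?

We show that it can. Under a subset of the hypotheses of [3, Theorem 2], the squared distance $s_n$ from $(x_n,y_n)$ to the expected limit satisfies

$$s_{n+1}\le\max\{\varepsilon,\ s_n-\kappa\varepsilon\eta_n\alpha_n\}$$

for each $\varepsilon>0$ and all large $n$, where $\kappa>0$ is a constant. Convergence follows because $\sum_n\eta_n\alpha_n=\infty$.

Several ideas here are borrowed. Product spaces are a classical device [9]. Examining only the indices at which the distance fails to drop is Maingé's idea [8]; see [10] and [11, Lemma 3.1] for relatives. Arguments by descent outside a neighbourhood of the target occur in work on hybrid steepest descent [12]. We also recall, without knowing its first source, the device of absorbing the residual into the error term of Xu's lemma. It avoids Maingé's indices, but in the form we know it still uses that lemma and a bound on the iterates. Our contribution is to arrange the basic estimate around the new iterate, as in (10) below, so that a single contradiction argument does all of this work.

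Section 2 proves the facts about operators that we need, and Section 3 proves the theorem. Sections 4 and 5 contain applications and examples.

## 2. Preliminaries

Let $H$ be a real Hilbert space, and let $\rightharpoonup$ denote weak convergence. The main proof quotes only Banach's contraction principle and the following textbook facts [13].

- Bounded sequences in $H$ have weakly convergent subsequences.
- Resolvents of maximal monotone operators are single-valued, everywhere defined and nonexpansive.
- The projection onto a nonempty closed convex set $K$ is nonexpansive, and for $u\in K$,

$$u=P_Kz\iff\langle z-u,c-u\rangle\le0\quad\text{for all }c\in K.\tag{4}$$

Expanding the square shows that, for $\lambda>0$, the mapping $I-\lambda A$ is nonexpansive exactly when $A$ is $(\lambda/2)$-ism. In particular, if $S$ is nonexpansive and $E=I-S$, then

$$\|Ex-Ey\|^2\le2\langle Ex-Ey,x-y\rangle.\tag{5}$$

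Expansion also shows that a finite convex combination $\bar u=\sum_jc_ju_j$ satisfies, for every $p\in H$,

$$\|\bar u-p\|^2=\sum_jc_j\big(\|u_j-p\|^2-\|u_j-\bar u\|^2\big).\tag{6}$$

The next three lemmas are known, and we prove them so that nothing is hidden. The first contains a form of Browder's demiclosedness principle. The other two correspond to Lemmas 3, 6 and 7 of [3], which are credited there to [14, 15].

**Lemma 1.** *Let $S,S_n:H\to H$ be nonexpansive. Then $F(S)$ is closed and convex. If $u_n\rightharpoonup q$, $u_n-S_nu_n\to0$ and $S_nq\to Sq$, then $q\in F(S)$.*

*Proof.* Put $E=I-S$. By (5), a fixed point $q$ satisfies $\|Ex\|^2\le2\langle Ex,x-q\rangle$ for all $x$, and the choice $x=q$ gives the converse. Each of these inequalities defines a closed convex set of points $q$.

For the second claim, $e_n=(I-S_n)u_n-(I-S_n)q$ converges strongly to $Sq-q$, while (5) gives $\|e_n\|^2\le2\langle e_n,u_n-q\rangle\to0$. $\square$

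**Lemma 2.** *Let $B_1,\dots,B_N:H_1\to H_1$ be $\beta$-ism, with $V=\bigcap_iVI(C,B_i)\ne\emptyset$. Let $B=\sum_ia_iB_i$, where $a_i>0$ and $\sum_ia_i=1$. For $0<\mu\le2\beta$, the mapping $P_C(I-\mu B)$ is nonexpansive and its fixed point set is $V$.*

*Proof.* The mapping $I-\mu B=\sum_ia_i(I-\mu B_i)$ is nonexpansive, and hence so is $P_C(I-\mu B)$. By (4), the fixed point set of the latter is $VI(C,B)$, which contains $V$. Conversely, let $q\in VI(C,B)$ and choose $p\in V$. Then

$$0\ge\langle Bq,q-p\rangle\ge\sum_ia_i\big(\langle B_ip,q-p\rangle+\beta\|B_iq-B_ip\|^2\big).$$

Every term on the right is nonnegative, so $\langle B_ip,q-p\rangle=0$ and $B_iq=B_ip$ for each $i$. Thus $\langle B_iq,c-q\rangle=\langle B_ip,c-p\rangle\ge0$ for all $c\in C$, and $q\in V$. $\square$

**Lemma 3.** *In (1) and (2), suppose that $\Omega\ne\emptyset$, $0<\lambda_j<2\alpha_j$ and $0<\gamma<1/L$. Then $G$ is nonexpansive and $F(G)=\Omega$.*

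*Proof.* The mapping $R_j=J^{M_j}_{\lambda_j}(I-\lambda_jA_j)$ is nonexpansive, and $R_ju=u$ means $0\in A_ju+M_ju$. Put $E=I-R_2$ and $W=I-\gamma T^*ET$, so that $G=R_1W$. With $d=ETx-ETy$, inequality (5) gives

$$\begin{aligned}\|Gx-Gy\|^2\le\|Wx-Wy\|^2&=\|x-y\|^2-2\gamma\langle d,Tx-Ty\rangle+\gamma^2\|T^*d\|^2\\&\le\|x-y\|^2-\gamma(1-\gamma L)\|d\|^2.\end{aligned}$$

So $G$ is nonexpansive. Every $p\in\Omega$ satisfies $ETp=0$ and $R_1p=p$, hence $Gp=p$. If $Gq=q$, the display with $x=q$ and $y=p\in\Omega$ forces $ETq=0$. Then $Wq=q$, so $R_1q=q$ and $q\in\Omega$. $\square$

## 3. Main Results

Every hypothesis of the following theorem is among those of [3, Theorem 2], and the conclusion is the same. We omit the summability of the step sizes and all of the bounded variation condition (5) of that theorem.

**Theorem 1.** *Let $f,g:H_1\to H_1$ be contractions with a common constant $\rho\in[0,1)$. For each label $\xi\in\{x,y\}$, assume the following.*

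- *For $j=1,2$, the operator $M_j^\xi:H_j\to2^{H_j}$ is maximal monotone, $A_j^\xi:H_j\to H_j$ is $\alpha_j^\xi$-ism, and $0<\lambda_j^\xi<2\alpha_j^\xi$. Also $0<\gamma^\xi<1/L$. These data define $\Omega^\xi$ and $G^\xi$ by (1) and (2).*
- *For $i=1,\dots,N$, the mapping $B_i^\xi:H_1\to H_1$ is $\beta_i^\xi$-ism. Put $\bar\beta_\xi=\min_i\beta_i^\xi$ and $B^\xi=\sum_ia_i^\xi B_i^\xi$, where $a_i^\xi>0$ and $\sum_ia_i^\xi=1$.*
- *The set $\mathcal F^\xi=\Omega^\xi\cap\bigcap_iVI(C,B_i^\xi)$ is nonempty.*

*Let $\{x_n\}$ and $\{y_n\}$ be generated by (3), where, for some $a,\bar a>0$ and all $n$,*

*(C1) $a\le\mu_n^\xi\le2\bar\beta_\xi$ for $\xi\in\{x,y\}$;*

*(C2) $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

*(C3) $\delta_n,\sigma_n,\eta_n\ge\bar a$ and $\delta_n+\sigma_n+\eta_n=1$.*

*Then $x_n\to\tilde x$ and $y_n\to\tilde y$ strongly, where $(\tilde x,\tilde y)$ is the unique pair with $\tilde x=P_{\mathcal F^x}f(\tilde y)$ and $\tilde y=P_{\mathcal F^y}g(\tilde x)$.*

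*Proof.* We work in the Hilbert space $H_1\times H_1$. Put $w_n=(x_n,y_n)$, $\mu_n=(\mu_n^x,\mu_n^y)$, $t_n=\eta_n\alpha_n$ and $\mathcal F=\mathcal F^x\times\mathcal F^y$. For $\mu$ in the rectangle $\Pi=[a,2\bar\beta_x]\times[a,2\bar\beta_y]$, define

$$\begin{gathered}h(x,y)=(f(y),g(x)),\qquad G(x,y)=(G^xx,G^yy),\\ U_\mu(x,y)=\big(P_C(I-\mu^xB^x)x,\ P_C(I-\mu^yB^y)y\big).\end{gathered}$$

Then $h$ is a $\rho$-contraction, $t_n\to0$, $\sum_nt_n=\infty$, and (3) is the convex combination

$$w_{n+1}=\delta_nw_n+\sigma_nU_{\mu_n}w_n+(\eta_n-t_n)Gw_n+t_nh(w_n).\tag{7}$$

By Lemmas 2 and 3, the mappings $G$ and $U_\mu$ are nonexpansive and

$$\mathcal F=F(G)\cap F(U_\mu)\quad\text{for every }\mu\in\Pi.\tag{8}$$

So $\mathcal F$ is closed and convex by Lemma 1, and the contraction $P_{\mathcal F}h$ has a unique fixed point $p$. Since $P_{\mathcal F}$ acts coordinatewise, $p$ is the pair $(\tilde x,\tilde y)$ of the statement. By (4), the vector $v=h(p)-p$ satisfies

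$$\langle v,q-p\rangle\le0\quad\text{for all }q\in\mathcal F.\tag{9}$$

Put $s_n=\|w_n-p\|^2$ and $\kappa=(1-\rho^2)/2$. We prove $s_n\to0$ in two steps.

*Step 1. The basic inequality.* Apply (6) to (7). The points $w_n$, $U_{\mu_n}w_n$ and $Gw_n$ lie within $\sqrt{s_n}$ of $p$, so

$$s_{n+1}\le(1-t_n)s_n-r_n+t_n\big(\|h(w_n)-p\|^2-\|h(w_n)-w_{n+1}\|^2\big),$$

where

$$r_n=\delta_n\|w_n-w_{n+1}\|^2+\sigma_n\|U_{\mu_n}w_n-w_{n+1}\|^2+(\eta_n-t_n)\|Gw_n-w_{n+1}\|^2.$$

The difference of squares in parentheses equals

$$2\langle h(w_n)-h(p),w_{n+1}-p\rangle+2\langle v,w_{n+1}-p\rangle-s_{n+1}.$$

Its first term is at most $2\rho\sqrt{s_ns_{n+1}}\le s_n+\rho^2s_{n+1}$. Therefore

$$r_n\le s_n-s_{n+1}+2t_n\big(\langle v,w_{n+1}-p\rangle-\kappa s_{n+1}\big).\tag{10}$$

*Step 2. Descent outside a ball.* Fix $\varepsilon>0$. We claim that there is $n_0$ such that

$$s_{n+1}\le\max\{\varepsilon,\ s_n-\kappa\varepsilon t_n\}\quad\text{for all }n\ge n_0.\tag{11}$$

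Suppose instead that the inequality fails for all $n$ in an infinite set $\Lambda$. For these $n$ we have $s_{n+1}>\varepsilon$ and $s_n-s_{n+1}<\kappa\varepsilon t_n\le\kappa t_ns_{n+1}$, so (10) yields

$$0\le r_n<t_n\big(2\langle v,w_{n+1}-p\rangle-\kappa s_{n+1}\big).\tag{12}$$

The factor in parentheses must be positive, and hence

$$\kappa\varepsilon<\kappa\|w_{n+1}-p\|^2<2\langle v,w_{n+1}-p\rangle\qquad(n\in\Lambda).\tag{13}$$

The Cauchy–Schwarz inequality now gives $\|w_{n+1}-p\|\le2\|v\|/\kappa$ on $\Lambda$. Since $t_n\to0$, (12) shows that $r_n\to0$ along $\Lambda$.

Pass to a subsequence of $\Lambda$ along which $w_{n+1}\rightharpoonup q$ and $\mu_n\to\mu\in\Pi$. The three weights in $r_n$ are eventually at least $\bar a/2$, so along this subsequence

$$w_n\rightharpoonup q,\qquad w_n-U_{\mu_n}w_n\to0,\qquad w_n-Gw_n\to0.$$

Also $U_{\mu_n}q\to U_\mu q$, because $P_C$ is continuous. Lemma 1 gives $U_\mu q=q=Gq$, so $q\in\mathcal F$ by (8). Then (13) and (9) give $\kappa\varepsilon\le2\langle v,q-p\rangle\le0$. This contradiction proves (11).

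Since $s_n\ge0$ and $\sum_nt_n=\infty$, the inequality $s_{n+1}\le s_n-\kappa\varepsilon t_n$ cannot hold for every $n\ge n_0$. So $s_m\le\varepsilon$ for some $m>n_0$, and (11) keeps $s_n\le\varepsilon$ for all $n\ge m$. As $\varepsilon$ was arbitrary, $w_n\to p$. $\square$

*Remark 1.* Boundedness and vanishing residuals are needed only on the set $\Lambda$, where both are read off from (12). This replaces Steps 1–3 of the proof in [3]. We never subtract two consecutive instances of (7), so the variation of the parameters plays no part. The values $\alpha_n=0$ and $\mu_n^\xi=2\bar\beta_\xi$ need no separate treatment.

The zero mapping is $\alpha$-ism for every $\alpha>0$. This gives the case of split variational inclusions.

**Corollary 1.** *Suppose that all $A_j^\xi$ vanish. Then Theorem 1 holds for arbitrary $\lambda_j^\xi>0$, with its other hypotheses unchanged and with $\Omega^\xi=\{q:0\in M_1^\xi q,\ 0\in M_2^\xi Tq\}$.*

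The other way to repair condition (1) of [3, Theorem 2] is to keep summability and drop the lower bound. The examples in [3] use such step sizes. In that case the limit does not depend on the mappings $B_i^\xi$. The comparison argument below is standard; compare [7, Lemma 3.2].

**Corollary 2.** *In Theorem 1, replace (C1) by $0<\mu_n^\xi\le2\bar\beta_\xi$ and $\sum_n\mu_n^\xi<\infty$ for $\xi\in\{x,y\}$. Then $(x_n,y_n)$ converges strongly to the unique pair $(\hat x,\hat y)$ with*

$$\hat x=P_{\Omega^x\cap C}f(\hat y),\qquad\hat y=P_{\Omega^y\cap C}\,g(\hat x).$$

*Proof.* Let $w_n'=(x_n',y_n')$ be generated by (3) with every $B_i^\xi$ replaced by $0$. The step sizes $\mu_n^\xi$ are then immaterial and $VI(C,0)=C$, so Theorem 1 gives $w_n'\to(\hat x,\hat y)$. Since ism mappings are Lipschitz continuous, $\|B^xx_n'\|$ and $\|B^yy_n'\|$ are bounded by some $K$. By (7) and nonexpansiveness, $d_n=\|w_n-w_n'\|$ satisfies

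$$d_{n+1}\le\big(1-(1-\rho)t_n\big)d_n+K(\mu_n^x+\mu_n^y).$$

For each $m$ we have $\prod_{n\ge m}(1-(1-\rho)t_n)=0$. Iterating from $m$ therefore gives $\limsup_nd_n\le K\sum_{n\ge m}(\mu_n^x+\mu_n^y)$. Now let $m\to\infty$. $\square$

## 4. Applications

The two applications in [3] follow from Theorem 1 by substitution.

### 4.1. Split Convex Minimization Problems

Let $\psi_j^\xi:H_j\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Let $\varphi_j^\xi:H_j\to\mathbb R$ be convex and differentiable, with a $(1/\alpha_j^\xi)$-Lipschitz gradient. Write $\Theta^\xi$ for the set of minimizers $q$ of $\varphi_1^\xi+\psi_1^\xi$ for which $Tq$ minimizes $\varphi_2^\xi+\psi_2^\xi$.

**Theorem 2.** *Take $A_j^\xi=\nabla\varphi_j^\xi$ and $M_j^\xi=\partial\psi_j^\xi$. Suppose that $\mathcal F^\xi=\Theta^\xi\cap\bigcap_iVI(C,B_i^\xi)$ is nonempty for both labels, and that the remaining data and parameters are as in Theorem 1. Then the conclusion of Theorem 1 holds.*

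*Proof.* The operator $\partial\psi_j^\xi$ is maximal monotone, and $\nabla\varphi_j^\xi$ is $\alpha_j^\xi$-ism by the Baillon–Haddad theorem. The zeros of their sum are the minimizers of $\varphi_j^\xi+\psi_j^\xi$ (see [13] for these three facts). Thus $\Omega^\xi=\Theta^\xi$. $\square$

### 4.2. The Split Feasibility Problem

Let $Q\subseteq H_2$ be nonempty, closed and convex, and put $\Psi=\{q\in C:Tq\in Q\}$.

**Theorem 3.** *Take $G^\xi=P_C(I-\gamma^\xi T^*(I-P_Q)T)$ in (3). Suppose that $\mathcal F^\xi=\Psi\cap\bigcap_iVI(C,B_i^\xi)$ is nonempty for both labels, and that the remaining data and parameters are as in Theorem 1. Then the conclusion of Theorem 1 holds.*

*Proof.* Apply Corollary 1 to the normal cone operators of $C$ and $Q$. They are maximal monotone, their resolvents are $P_C$ and $P_Q$, and their zero sets are $C$ and $Q$ [13]. $\square$

## 5. Numerical Examples

Both examples can be checked by hand. Take $H_1=H_2=C=\mathbb R$, $T=I$ and $f=g=0$, and let all $A_j^\xi$ and $M_j^\xi$ vanish. Let $N=2$, $a_i^\xi=1/2$ and $B_i^\xi u=u-1$. Then $G^\xi=I$, $\Omega^\xi=\mathbb R$ and $\mathcal F^\xi=\{1\}$, and we may take $\bar\beta_\xi=1$. With $\delta_n=\sigma_n=\eta_n=1/3$, $\mu_n^x=\mu_n^y=\nu_n$ and $x_1=y_1=0$, we have $y_n=x_n$ and

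$$x_{n+1}=\Big(1-\frac{\nu_n+\alpha_n}{3}\Big)x_n+\frac{\nu_n}{3}.\tag{14}$$

*Example 1.* Let $(\nu_n,\alpha_n)=(1,0)$ for odd $n$ and $(\nu_n,\alpha_n)=(2,1/n)$ for even $n$. Neither parameter sequence has bounded variation, but (C1)–(C3) hold, so $x_n\to1$. As a check, (14) gives $|x_{n+1}-1|\le\frac23|x_n-1|+\frac13\alpha_n$.

*Example 2.* Let $\nu_n=2^{-n}$ and $\alpha_n=1/n$. Every hypothesis of [3, Theorem 2] holds except the positive lower bound on the step sizes. By (14), $0\le x_n\le\frac13\sum_k2^{-k}=\frac13$, so $x_n$ does not converge to the only common solution, which is $1$. In fact $x_n\to0$ by Corollary 2.

## 6. Conclusion

1. The conclusion of [3, Theorem 2] holds under its assumptions on the operators and solution sets, together with the consistent subset (C1)–(C3) of its conditions on the parameter sequences.
2. The convergence proof consists of inequality (10) and the descent estimate (11).
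3. If the step sizes are summable instead of bounded away from zero, the sequences still converge strongly, but their limits need not solve the variational inequalities.
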